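\documentclass[11pt,fleqn,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\noindent{\large\bf Title: The capacity of a fluctuation-driven memory network}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cortical neurons that raise their firing rate during working memory do not become more regular. In attractor networks that store many memories they typically do, because recall shifts their mean input and leaves its fluctuations unchanged. Could a better learning rule fix this? And how many memories can be recalled through fluctuations? We answer these questions for sparsely connected networks, allowing any neuron model with linear summation and any local learning rule. Suppose each neuron has $K$ inputs, the weights have the balanced scaling, and the covariance matrix of the inputs has largest eigenvalue at most $\Lambda$. Then at a fixed coding level, the number of memories whose recall changes the size of the input fluctuations is at most of order $\Lambda\ln(e+K/\Lambda)$. In an asynchronous network this is $\ln K$, compared with order $K$ for memories recalled through the mean. For a single neuron we find the exact leading constant. We also construct an attractor network, obeying Dale's law, that attains the bound up to a constant factor over the whole range of $\Lambda$. Fluctuation-driven recall of order $K$ memories is therefore possible, but only if a shared mode carries a fixed fraction of the variance of the inputs.
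\end{abstract}

An attractor network holds an item in working memory by keeping a subset of its neurons, the foreground, at an elevated firing rate \cite{Hop,AB}. A convincing model of this kind must store many overlapping memories, and it must produce spike trains like those seen in cortex. The second requirement is the more awkward one. In prefrontal cortex, firing during the delay period is at least as irregular as spontaneous firing \cite{Compte}, whereas a typical model neuron becomes more regular when it is depolarized.

Roudi and Latham \cite{RL} took on both requirements at once. They added weak Hebbian connections to a balanced network \cite{vVS}, and obtained irregular firing together with a capacity proportional to the number of connections per neuron, $K$. One discrepancy remained: their foreground neurons were more regular than their background neurons. They traced this to the fact that the two groups receive fluctuations of the same size. They also suggested that slow time scales, or coherent variations in activity, might help.

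The natural remedy is to let recall increase the fluctuations. Renart et al.\ \cite{Ren} did so, but their scheme needs a coding level of order $1/K$ \cite{RL}. Later work produced irregular persistent activity using a high reset potential with synaptic depression \cite{BB}, short-term plasticity in balanced networks \cite{MHV,HM}, or modular architectures \cite{Lund}. As far as we know, none of these studies determines how many overlapping memories can be recalled through fluctuations. For the mean input, the analogous question was answered by Gardner \cite{Gar}: optimal weights store of order $K$ patterns. The closest result for second-order statistics is a replica calculation for a classifier acting on one random ensemble of covariance patterns \cite{DGH}.

Here we determine this number, optimized over learning rules and over the statistics of the presynaptic activity. At a fixed coding level it is
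\begin{equation}
p_{\max}\asymp \Lambda\,\ln(e+K/\Lambda),
\label{law}
\end{equation}
where $\Lambda$ bounds the largest eigenvalue of the covariance matrix of a neuron's inputs, and $\asymp$ denotes equality up to constant factors. The discrepancy found by Roudi and Latham is thus shared by every local learning rule. In a dilute asynchronous network with many more than $\ln K$ memories, recall cannot change the fluctuations in any fixed set of frequency bands. Coherent activity, on the other hand, does help. It is well known that correlated input can raise variability \cite{SS}; Eq.\ (\ref{law}) says how much of it a given number of memories requires.

The upper bound uses an idea from quantum information theory. A unit vector in $K$ dimensions can encode only of order $\ln K$ bits that are each readable by a bounded quadratic form \cite{Nay}, a fact that Aaronson turned into a learning bound \cite{Aar}. Applied directly, that bound gives $\Lambda^2\ln K$. We instead work with a tensor power of the weight vector, which lies in the small symmetric subspace (see \cite{Har} for other uses of this subspace). That yields both Eq.\ (\ref{law}) and the exact constant.

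\section{Model}

We consider $N$ neurons, each with at most $K$ inputs. The synaptic drive to neuron $i$ is
\begin{equation}
h_i(t)=\theta_i+\sum_j J_{ij}s_j(t),
\label{drive}
\end{equation}
where $s_j$ is the spike train of neuron $j$ after synaptic filtering. The filter may be nonlinear, so short-term plasticity is included. Several receptor types on one connection count as separate inputs, as does any fluctuating external drive.

Time is discrete, with arbitrarily fine steps. The next state of a neuron may be any function of its own history, its past drive, and private noise. External signals may be shared among neurons, but apart from the cue they are independent of the stored patterns.

\subsection{Connectivity and learning}

There are $p$ memories. The membership $\xi_i^\mu$ is 1 if neuron $i$ is in the foreground of memory $\mu$, and 0 otherwise. Memberships are independent, and equal 1 with probability $a$, the coding level. To recall memory $\mu$, each neuron is given a cue that depends on $\mu$ and on its own memberships.

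The wiring is chosen independently of the patterns. We work in the dilute limit of \cite{DGZ,RL}: $N\to\infty$ at fixed $K$, with a vanishing fraction of neurons lying on directed cycles of any fixed length.

We call a learning rule \emph{local} if the weights and intrinsic parameters of a neuron depend on the patterns only through its own memberships and those of neurons at most $R$ synapses upstream. The radius $R$ is finite but arbitrary. This class contains Hebbian rules, the perceptron rule, and the optimal weights for each neuron in the sense of \cite{Gar}.

The only constraint we place on the weights is
\begin{equation}
\sum_j J_{ij}^2\le 1 .
\label{norm}
\end{equation}
Up to a choice of units, this is the $K^{-1/2}$ scaling of balanced networks, with some synapses allowed to be much stronger than others. It is hard to avoid. If every input has private variance at least $v_0>0$ because of spontaneous firing, then the drive has variance at least $v_0\sum_jJ_{ij}^2$.

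\subsection{Input fluctuations}

From now on we follow one neuron, and drop its index. To resolve different time scales, we pass its drive through $d$ fixed linear filters; for example, $d$ frequency bands. Let $C_\ell^\mu$ be the $K\times K$ covariance matrix of its inputs, after filter $\ell$, when memory $\mu$ is recalled. The covariance is taken over trials with the network fixed, either at one time or pooled over a window ending at time $T$. The variance and standard deviation of the filtered drive are
\begin{equation}
V_\ell^\mu=J^{\top}C_\ell^\mu J,\qquad \sigma_\ell^\mu=(V_\ell^\mu)^{1/2}.
\end{equation}

Up to time $T$, the activity of an input depends only on the memberships of neurons at most $T+R$ synapses upstream of it. Consequently, unless our neuron lies on a cycle of length at most $T+R+1$, the following holds.

\medskip
\noindent{\bf (H)} \emph{The family of matrices $(C_\ell^\mu)$ is independent of the neuron's own memberships, $(\xi^1,\dots,\xi^p)$.}
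\medskip

In the dilute limit, then, (H) holds for almost every neuron. Theorems \ref{info}--\ref{exact} use nothing about the network beyond (H) and Eq.\ (\ref{norm}). In particular, $J$ may depend in any way on the memberships and the covariance matrices, and the bounds do not involve $T$ or $R$.

We write $\Lambda$ for an upper bound on the eigenvalues of the $C_\ell^\mu$. Suppose each filtered spike train has variance at most 1. Uncorrelated inputs then have $\Lambda=1$. A shared mode that contributes variance $\rho$ to every input gives an eigenvalue of at least $\rho K$, even if the average pairwise correlation is zero.

\section{Limits on fluctuation-driven storage}

Throughout this section $\mu$ is chosen uniformly at random, and expectations also include the patterns, the wiring, and any randomness in learning. Logarithms are natural.

\subsection{An information inequality}

Why should the variance be a poorer carrier of memories than the mean? The mean drive is a signed sum of $K$ terms, each of size $K^{-1/2}$, so a slight alignment between weights and rates has a large effect. For uncorrelated inputs, however, the variance is an average of presynaptic variances with the positive coefficients $J_j^2$. All that learning can do is select favorable inputs, and a choice among $K$ inputs conveys only $\ln K$ nats. The next theorem extends this reasoning to arbitrary correlations.

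We first introduce a noisy readout of the variance. Given the network and $\mu$, draw independent variables
\begin{equation}
Y_\ell\sim{\rm Binomial}\big(n,\;V_\ell^\mu/\Lambda\big),\qquad \ell=1,\dots,d,
\label{readout}
\end{equation}
and let $Y=(Y_1,\dots,Y_d)$. The integer $n$ sets the precision. It is a device of the proof, not a property of the neuron.

\begin{theorem}\label{info}
Assume (H) and Eq.\ (\ref{norm}), and suppose that all eigenvalues of all the $C_\ell^\mu$ are at most $\Lambda$. Then for every $n\ge1$, the mutual information between $\xi^\mu$ and $Y$ satisfies
\begin{equation}
p\,I(\xi^\mu;Y)\le d\,\ln\binom{K+n}{n}.
\label{main}
\end{equation}
If in addition $d=n=1$, the inputs are uncorrelated, and $J_j^2\le\kappa$ for every $j$, then the right hand side can be replaced by $\ln(1+\kappa K)$.
\end{theorem}

The proof is in Appendix I. To resolve an order one change in variance we need $n$ of order $\Lambda$, and the logarithm of the binomial coefficient then gives Eq.\ (\ref{law}).

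\subsection{Storage capacity}

Let $f$ be any function of $\sigma=(\sigma_1,\dots,\sigma_d)$ with values in $[0,1]$ and with $|f(\sigma)-f(\sigma')|\le\sum_\ell|\sigma_\ell-\sigma_\ell'|$. Its \emph{contrast} is
\begin{equation}
\delta=\big|\,\E[f(\sigma^\mu)\mid\xi^\mu=1]-\E[f(\sigma^\mu)\mid\xi^\mu=0]\,\big| .
\end{equation}
If the contrast is small for every such $f$, then foreground and background neurons see nearly the same distribution of fluctuation sizes.

\begin{theorem}\label{order}
Assume (H) and Eq.\ (\ref{norm}), and let $\Lambda\ge1$. Suppose that, except with probability $\epsilon$, all eigenvalues of $C_1^\mu,\dots,C_d^\mu$ are at most $\Lambda$. If some $f$ has contrast $\delta>2\epsilon$, then
\begin{equation}
p\le\frac{68\,d^3}{a(1-a)(\delta-2\epsilon)^4}\;\Lambda\ln(e+K/\Lambda).
\label{cap}
\end{equation}
\end{theorem}

The prefactor in Eq.\ (\ref{cap}) is crude, but Theorem \ref{info} itself is sharp. To see this, take $d=1$ and fix target variances $0\le V_0<V_1$. We say that a sequence of neurons, with $K\to\infty$, \emph{stores $p$ memories in its variance} if $V^\mu-V_{\xi^\mu}\to0$ in probability. Let $\bar V=aV_1+(1-a)V_0$, let $H$ be the binary entropy function, and define
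\begin{equation}
I_\Lambda=H(\bar V/\Lambda)-aH(V_1/\Lambda)-(1-a)H(V_0/\Lambda).
\end{equation}

\begin{theorem}\label{exact}
Let $\Lambda=\Lambda(K)\ge V_1$, with $K/\Lambda\to\infty$. Among all weights obeying Eq.\ (\ref{norm}), and all input covariances obeying (H) with eigenvalues at most $\Lambda$, the largest number of memories that can be stored in the variance is
\begin{equation}
p_{\max}=(1+o(1))\,\frac{\ln(K/\Lambda)}{I_\Lambda}.
\label{pmax}
\end{equation}
That is, storage implies $\limsup pI_\Lambda/\ln(K/\Lambda)\le1$, and every limiting value in $(0,1)$ is attainable.
\end{theorem}

Both theorems are proved in Appendix II. For large $\Lambda$,
\begin{equation}
\Lambda I_\Lambda\to{\cal E}\equiv aV_1\ln V_1+(1-a)V_0\ln V_0-\bar V\ln\bar V,
\label{ent}
\end{equation}
so the capacity is asymptotically $\Lambda\ln(K/\Lambda)/{\cal E}$.

For uncorrelated inputs of bounded variance, Eq.\ (\ref{pmax}) is proportional to $\ln K$. Even this requires a few strong synapses. If every $J_j^2$ is at most $B/K$, the second part of Theorem \ref{info} gives $p\le(1+o(1))\ln(1+B)/I_\Lambda$, which does not grow with $K$ at all.

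\subsection{Why the foreground is too regular}

In the diffusion approximation, the firing statistics of a neuron are set by the mean and the power spectrum of its drive. We can eliminate the mean in favor of the firing rate, $\nu$, and write the coefficient of variation (CV) of the interspike intervals as $c(\nu,\sigma)$. Injecting a constant current changes $\nu$ at fixed $\sigma$.

\begin{corollary}
Suppose the CV is a bounded function $c(\nu,\sigma)$ that is Lipschitz in $\sigma$ and nonincreasing in $\nu$. Suppose also that foreground rates are at least $\nu_1$, and background rates are at most $\nu_0<\nu_1$. Under the assumptions of Theorem \ref{order}, with $a$, $d$ and $c$ fixed, let $\epsilon\to0$ and $p/[\Lambda\ln(e+K/\Lambda)]\to\infty$. Then
\begin{equation}
\E[{\rm CV}\mid\xi^\mu=0]-\E[{\rm CV}\mid\xi^\mu=1]\ \ge\ \E\big[c(\nu_0,\sigma^\mu)-c(\nu_1,\sigma^\mu)\mid\xi^\mu=0\big]-o(1).
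\end{equation}
\end{corollary}

\begin{proof}
The mean foreground CV is at most $\E[c(\nu_1,\sigma^\mu)\mid\xi^\mu=1]$. Apply Theorem \ref{order} to a rescaled copy of $c(\nu_1,\cdot)$. It shows that conditioning on $\xi^\mu=0$ instead changes this expectation by $o(1)$. The mean background CV is at least $\E[c(\nu_0,\sigma^\mu)\mid\xi^\mu=0]$. Subtracting gives the result.
\end{proof}

So above the capacity in Eq.\ (\ref{law}), recall regularizes the foreground at least as much as a constant current would. No local learning rule avoids this.

\subsection{Nonlocal learning rules}

Hypothesis (H) could fail if learning sent information about a neuron's memberships back to its inputs. Could that help? For the part of the variance that remains when correlations are neglected it cannot, provided individual synapses are weak.

\begin{theorem}\label{global}
Let all $N$ neurons have independent memberships. With probability at least $1-1/N$ over the patterns, the following holds simultaneously for all $N\times N$ weight matrices obeying Eq.\ (\ref{norm}) and $J_{ij}^2\le\kappa$, and for all single-neuron variances $v_j^\mu\in[0,\Lambda]$:
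\begin{equation}
\Big|\frac1{Np}\sum_{i,\mu}(\xi_i^\mu-a)\sum_jJ_{ij}^2v_j^\mu\Big|\le\Lambda\Big[\kappa^{1/2}+\Big(\frac{6\ln N}{p}\Big)^{1/4}\Big].
\label{glob}
\end{equation}
\end{theorem}

The proof is in Appendix III. Divided by $a(1-a)$, the left hand side measures the excess variance received by the foreground. The wiring may be dense, and may even be chosen after the patterns are known. With weak synapses and uncorrelated inputs, the excess still vanishes once $p\gg\ln N$.

\section{A network that reaches the limit}

Theorem \ref{exact} concerns one neuron with favorable inputs. It does not show that a recurrent network can generate suitable inputs and sustain them. We now build one that does.

\subsection{Network model}

Each neuron spikes at time $t+1$ with probability $F(h(t))$, and $s_j(t)\in\{0,1\}$. The gain function $F$ is increasing, has bounded first and second derivatives, and has limits $0<f_0<f_1<1$, so no neuron is ever silent. Set $\Delta=f_1-f_0$. We take $a<1/2$, and choose $\theta$ and $A>0$ such that
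\begin{equation}
\nu_0\equiv F(\theta)<\nu_1\equiv\tfrac12(\nu_++\nu_-),\qquad \nu_\pm\equiv F(\theta\pm A).
\end{equation}
This holds on the strictly convex part of $F$, where fluctuations raise the firing rate. The two rates may be far below saturation.

The network contains \emph{principal} cells, which carry the memberships, and \emph{relay} cells. Each cell is excitatory or inhibitory with equal probability, and this label affects only its outgoing weights.

We divide the memories into $G$ groups of size $m$, so $p=Gm$, and write $\mu=(g,r)$. A principal cell's memberships within group $g$ form a set,
\[
S_g=\{r:\xi^{(g,r)}=1\}\subseteq\{1,\dots,m\}.
\]
For each of the $2^m$ possible sets $S$ there is an external source, $x_S(t)=\pm1$. The sources are independent, symmetric, stationary two-state Markov chains, and they run in the same way whichever memory is active. Providing for every subset of a small group is the idea of the ``four Russians'' algorithm \cite{Arl}.

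Let $L>G$ be a power of two, and let $\chi_{kg}=\pm1$ be $G$ nonconstant columns of the Sylvester--Hadamard matrix of order $L$. Thus
\begin{equation}
\sum_{k=1}^L\chi_{kg}=0,\qquad \sum_{k=1}^L\chi_{kg}\chi_{kg'}=L\,\delta_{gg'} .
\label{had}
\end{equation}
Relay cells are divided equally among classes $(S,k,q)$, where $q=\pm1$.

\medskip
\noindent\emph{Relay to principal.} A principal cell has bias $\theta$ and independent random signs $e_1,\dots,e_G$. It is connected to one random excitatory cell and one random inhibitory cell in each class, for a total of $K'=4L\,2^m$ inputs. Its weight from class $(S,k,q)$ is
\begin{equation}
J=\frac{2A}{L\Delta}\,q\sum_{g:\,S_g=S}e_g\chi_{kg}.
\label{Jpr}
\end{equation}
This weight is placed on the excitatory input if it is positive, and on the inhibitory input if it is negative.

\medskip
\noindent\emph{Principal to relay.} A relay cell of class $(S,k,q)$ is connected to $K$ random principal cells. Its drive is
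\begin{equation}
h(t)=\beta\big[u(t)-1+\tfrac12\,q\,x_S(t)\big],\qquad u(t)=\sum_j\tilde w_j\,s_j(t).
\label{hrel}
\end{equation}
The weights come from the Hebbian rule
\begin{equation}
w_j=\frac{1}{K\,a(1-a)(\nu_1-\nu_0)}\sum_{g,r}\chi_{kg}\,\big({\bf 1}\{r\in S\}-a\big)\big(\xi_j^{(g,r)}-a\big).
\label{Jrp}
\end{equation}
We set $\tilde w_j=2w_j$ if the sign of $w_j$ agrees with the label of cell $j$, and $\tilde w_j=0$ otherwise.

\medskip
The network obeys Dale's law, its learning rule is local, and its wiring is independent of the patterns. It works as follows. When memory $(g,r)$ is active, a relay cell transmits its source only if $r\in S$ and $\chi_{kg}=1$. By Eq.\ (\ref{had}), a principal cell then hears exactly one source if it belongs to the memory, and none if it does not. The fluctuations raise the rate of the foreground, and that keeps the same relay cells open.

\subsection{Retrieval states}

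Let $P(\xi)$ be the firing probability of principal cells with memberships $\xi$, and define the overlaps
\begin{equation}
M_\lambda=\frac{\E[(\xi^\lambda-a)P(\xi)]}{a(1-a)(\nu_1-\nu_0)},\qquad\lambda=1,\dots,p.
\end{equation}
A cue makes the principal cells spike independently, with prescribed probabilities $P(\xi)$, at times 0 and 1. Its error is $\sum_\lambda(M_\lambda-\delta_{\lambda\mu})^2$ as a cue for memory $\mu$, and $\sum_\lambda M_\lambda^2$ as a cue for the background.

\begin{theorem}\label{net}
There are constants $\epsilon_0,B>0$, depending only on $a,F,\theta,A$, such that for every sufficiently small $\eta>0$ there are $c_0>0$, $\Lambda_0$ and $t_0$ with the following property. Whenever $\Lambda_0\le\Lambda\le K$, the parameters $L,m,G,\beta$ can be chosen so that $K'\le K$, the principal cells obey Eq.\ (\ref{norm}), and
\[
p\ge c_0\,\Lambda\ln(e+K/\Lambda).
\]
In the dilute limit, a randomly chosen principal cell satisfies the following at every time $t\ge t_0$.
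\begin{enumerate}
\item[(i)] After a cue for memory $\mu=(g,r)$ with error at most $\epsilon_0$,
\begin{equation}
\E\Big[\big(h(t)-\theta-A\,\xi^\mu\,e_g\,x_{S_g}(t-1)\big)^2\Big]\le B\eta .
\label{retr}
\end{equation}
\item[(ii)] After a cue for the background with error at most $\epsilon_0$, the same bound holds with $\xi^\mu$ replaced by 0.
\item[(iii)] In both cases, except with probability $B\eta$, the covariance matrix of the cell's inputs at time $t$ has all its eigenvalues at most $\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix IV. Up to errors of order $\eta^{1/2}$, the mean drive is $\theta$ in both foreground and background, while its standard deviation is $A$ in the former and 0 in the latter. The function $f(\sigma)=\min(\sigma,1)$ therefore has contrast $\min(A,1)-O(\eta^{1/2})$. Together, Theorems \ref{order} and \ref{net} establish Eq.\ (\ref{law}). In particular, if $\Lambda$ is any fixed fraction of $K$, the network holds of order $K$ memories at a fixed coding level, with a stable background state.

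\subsection{Irregularity of the foreground}

By Eq.\ (\ref{retr}), the spike train of a principal cell can be coupled to an ideal train, with firing probability $F(\theta+A\xi^\mu e_gx_{S_g})$, so that the two differ with probability $O(\eta^{1/2})$ per step. Both fire with probability at least $f_0$ per step, so their interspike intervals have uniformly geometric tails. The pooled interval moments therefore approach those of the ideal train as $\eta\to0$.

In the background the ideal intervals are geometric. In the foreground, in the limit of slowly switching sources, they are a mixture of two geometric distributions with weights $\nu_\pm/2\nu_1$. Consequently,
\begin{equation}
{\rm CV}^2_{\rm background}=1-\nu_0,\qquad
{\rm CV}^2_{\rm foreground}=1-\nu_1+\frac{(\nu_+-\nu_-)^2}{2\nu_+\nu_-}.
\end{equation}
A constant current would have lowered the squared CV to $1-\nu_1$. Here it rises whenever $1/\nu_--1/\nu_+>1$, since $\nu_1-\nu_0\le(\nu_+-\nu_-)/2$. For instance, it rises if $\nu_+\ge2\nu_-$ and $\nu_-<1/2$.

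\section{Discussion}

Irregular persistent activity and high storage capacity are usually treated as separate goals. Our results show that they are linked. In a dilute network, foreground neurons can receive larger fluctuations in only about $\Lambda\ln(e+K/\Lambda)$ memories, and this many can in fact be stored. If the delay-period irregularity of cortical neurons comes from their input, and the assumptions of Sec.\ 1 apply, then a circuit holding many memories must contain correspondingly strong shared modes.

\subsection{Relation to other models}

The network of Roudi and Latham has $\Lambda$ of order one and $p$ of order $K$. It lies far above the capacity, so the equality of its foreground and background fluctuations was unavoidable. Slower synapses would not change this, because Theorem \ref{order} holds for any filters. Nor would short-term plasticity, which can be absorbed into $s_j$. Their other suggestion, coherent activity, is exactly what the bound leaves open.

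The factor $1/a$ in Eq.\ (\ref{cap}) accommodates the model of Renart et al.\ \cite{Ren}. It also shows that an asynchronous network cannot have order $K$ fluctuation-driven memories unless its coding level is $O(K^{-1}\ln K)$.

\subsection{Ways around the bound}

Each assumption points to a mechanism that we have not ruled out. First, the CV of a neuron may increase with its firing rate at fixed input variance, as it can when the reset is close to threshold \cite{BB}. The foreground can then be more irregular with no change in fluctuations. Second, short loops violate (H), since a neuron's own spikes can return to it as input. Third, nonlinear dendrites violate Eq.\ (\ref{drive}). Finally, we have not treated nonlocal learning rules that exploit correlations or a few strong synapses.

\subsection{What the results do not show}

Our main conclusions concern scaling, and the constants are not small. With $a=0.1$, $\Lambda=1$, $V_0=0.2$ and $V_1=0.4$, the leading term of Eq.\ (\ref{pmax}) is about 1000 at $K=10^4$, and about 1500 at $K=10^6$. If no squared weight exceeds $10/K$, the bound is about 260 for every $K$. So these bounds do not exclude a modest number of fluctuation-driven memories in an asynchronous network of cortical size.

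The exact constant is established for a single neuron; for a recurrent network we have matched the bound only up to a constant factor. That network was designed to prove attainability, and is not a detailed model of cortex. Its relay cells are driven by their mean input and saturate when open, its shared fluctuations originate outside the network, and its excitatory and inhibitory cells have identical statistics. We also take $N\to\infty$ before $t\to\infty$. Whether a homogeneous network of integrate-and-fire neurons can generate the required shared modes by itself remains open.

\renewcommand{\theequation}{I-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix I: The information inequality}

Here we prove Theorem \ref{info}. The idea is to express the distribution of $Y$ through quadratic forms in a tensor power of $J$.

Append a coordinate, labeled 0, to $J$ so that it becomes a unit vector in $\mathbb R^{K+1}$. Pad each covariance matrix with a zero row and column. The variances are unchanged.

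For a symmetric matrix $Q$ with $0\preceq Q\preceq{\bf I}$, and for $y=0,\dots,n$, define
\begin{equation}
\Pi_y(Q)=\sum_{U\subseteq\{1,\dots,n\},\,|U|=y}\ \bigotimes_{l=1}^n
\begin{cases}Q&l\in U\\ {\bf I}-Q&l\notin U.\end{cases}
\end{equation}
These matrices are positive semidefinite and sum to the identity. They commute with one another, since all are diagonal in the product basis built from eigenvectors of $Q$. They also commute with permutations of the $n$ factors. Hence they preserve the subspace of symmetric tensors, which has dimension $\binom{K+n}{n}$ and contains $J^{\otimes n}$. Finally,
\begin{equation}
\langle J^{\otimes n},\Pi_y(Q)J^{\otimes n}\rangle=\binom ny(J^\top QJ)^y(1-J^\top QJ)^{n-y}.
\label{binom}
\end{equation}

Let ${\cal S}$ be the tensor product of $d$ copies of the symmetric subspace, and let $\Psi=(J^{\otimes n})^{\otimes d}$, a unit vector in ${\cal S}$. For $y=(y_1,\dots,y_d)$, let $\Pi_y^\mu$ be the restriction to ${\cal S}$ of $\bigotimes_\ell\Pi_{y_\ell}(C_\ell^\mu/\Lambda)$. By Eq.\ (\ref{binom}), $\langle\Psi,\Pi_y^\mu\Psi\rangle$ is the conditional probability that $Y=y$, given the network and $\mu$.

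Now take any real function $\phi(\xi,y)$ that satisfies
\begin{equation}
a\,e^{\phi(1,y)}+(1-a)\,e^{\phi(0,y)}\le1\qquad\text{for all }y,
\label{phi}
\end{equation}
and set
\[
X^\mu=\sum_y\phi(\xi^\mu,y)\,\Pi_y^\mu,\qquad X=\sum_{\mu=1}^pX^\mu .
\]
For fixed $\mu$, the $\Pi_y^\mu$ have a common eigenbasis. On each eigenvector their eigenvalues, indexed by $y$, form a probability distribution. The scalar Jensen inequality therefore gives $\exp X^\mu\preceq\sum_ye^{\phi(\xi^\mu,y)}\Pi_y^\mu$.

Condition on all the covariance matrices. By (H), the $\xi^\mu$ are still independent with mean $a$. So the $X^\mu$ are independent, and Eq.\ (\ref{phi}) implies $\E\exp X^\mu\preceq{\bf I}$.

Following Ahlswede and Winter \cite{AW}, we use the Golden--Thompson inequality: $\tr e^{Z+Z'}\le\tr(e^Ze^{Z'})$ for symmetric matrices $Z,Z'$ \cite{GT}. Removing one memory at a time,
\begin{equation}
\E\tr\exp\sum_{\mu\le p}X^\mu\ \le\ \E\tr\exp\sum_{\mu\le p-1}X^\mu\ \le\ \cdots\ \le\ \dim{\cal S}.
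\end{equation}
The weights do not appear in this bound. However they depend on the patterns, then,
\begin{equation}
p\,\E\,\phi(\xi^\mu,Y)=\E\langle\Psi,X\Psi\rangle\le\E\ln\tr e^X\le\ln\dim{\cal S}=d\ln\binom{K+n}{n}.
\label{chain}
\end{equation}

To finish, fix $\zeta\in(0,1)$ and choose
\[
\phi(\xi,y)=\ln\Big[\zeta+(1-\zeta)\frac{\Pr(\xi^\mu=\xi\mid Y=y)}{\Pr(\xi^\mu=\xi)}\Big],
\]
with $\phi=0$ at values of $y$ that have probability zero. This satisfies Eq.\ (\ref{phi}), and $\E\phi\ge I(\xi^\mu;Y)+\ln(1-\zeta)$. Letting $\zeta\to0$ gives Eq.\ (\ref{main}).

For the second statement, $d=n=1$ and the covariance matrices are diagonal. Then $X$ is diagonal, and $\E e^{X_{jj}}\le1$ for each $j$. By Jensen's inequality,
\[
\langle J,XJ\rangle\le\ln\sum_{j=0}^KJ_j^2e^{X_{jj}}\le\ln\Big(e^{X_{00}}+\kappa\sum_{j=1}^Ke^{X_{jj}}\Big).
\]
The expectation of the last expression is at most $\ln(1+\kappa K)$. Using this in place of Eq.\ (\ref{chain}) completes the proof. \qed

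\renewcommand{\theequation}{II-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix II: Storage capacity}

\noindent\emph{Proof of Theorem \ref{order}.}
Whenever an eigenvalue of one of $C_1^\mu,\dots,C_d^\mu$ exceeds $\Lambda$, replace these matrices by zero. Hypothesis (H) is preserved. The exceptional event is independent of $\xi^\mu$, so each of the two conditional expectations that define $\delta$ changes by at most $\epsilon$. It is thus enough to treat $\epsilon=0$.

Let $\hat\sigma_\ell=(\Lambda Y_\ell/n)^{1/2}$. Given the network and $\mu$, the variable $\hat\sigma_\ell^2$ has mean $V_\ell^\mu$ and variance at most $\Lambda V_\ell^\mu/n$. If $V_\ell^\mu>0$, then $|\hat\sigma_\ell-\sigma_\ell^\mu|\le|\hat\sigma_\ell^2-V_\ell^\mu|/\sigma_\ell^\mu$, and if $V_\ell^\mu=0$ then $\hat\sigma_\ell=0$. In either case the conditional mean of $|\hat\sigma_\ell-\sigma_\ell^\mu|$ is at most $(\Lambda/n)^{1/2}$. Hence
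\begin{equation}
\delta\le2d(\Lambda/n)^{1/2}+\tau,
\label{tv}
\end{equation}
where $\tau$ is the total variation distance between the laws of $Y$ given $\xi^\mu=1$ and given $\xi^\mu=0$.

These two laws lie at distances $(1-a)\tau$ and $a\tau$ from the unconditional law of $Y$. Pinsker's inequality (relative entropy is at least twice the squared total variation distance) then gives
\[
I(\xi^\mu;Y)\ge2a(1-a)^2\tau^2+2(1-a)a^2\tau^2=2a(1-a)\tau^2 .
\]

Choose $n=\lceil16d^2\Lambda/\delta^2\rceil$. Then $\Lambda\le n\le17d^2\Lambda/\delta^2$, and Eq.\ (\ref{tv}) gives $\tau\ge\delta/2$. We also have
\begin{equation}
\ln\binom{K+n}{n}\le n\ln\big[e(1+K/n)\big]\le2n\ln(e+K/\Lambda).
\label{dim}
\end{equation}
Inserting these bounds into Eq.\ (\ref{main}),
\[
p\,a(1-a)\,\delta^2/2\le34\,d^3\Lambda\ln(e+K/\Lambda)/\delta^2,
\]
which is Eq.\ (\ref{cap}). \qed

\medskip
\noindent\emph{Proof of Theorem \ref{exact}: upper bound.}
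By passing to subsequences, we may assume that $\Lambda$ converges or tends to infinity.

If $\Lambda$ converges, take $n=1$. The pair $(\xi^\mu,Y)$ approaches in law the pair $(\xi,{\rm Bernoulli}(V_\xi/\Lambda))$, whose mutual information is $I_\Lambda$, and $I_\Lambda$ has a positive limit. Theorem \ref{info} gives $p(I_\Lambda-o(1))\le\ln(K+1)=(1+o(1))\ln(K/\Lambda)$.

If $\Lambda\to\infty$, fix $z>0$ and take $n=\lceil z\Lambda\rceil$. Given $\xi^\mu=\xi$, the probability that $Y\ge1$ tends to $1-e^{-zV_\xi}$. By data processing,
\[
\liminf I(\xi^\mu;Y)\ge i(z)\equiv I\big(\xi;\,{\rm Bernoulli}(1-e^{-zV_\xi})\big).
\]
By the first inequality in Eq.\ (\ref{dim}), $\ln\binom{K+n}{n}\le(z+o(1))\Lambda\ln(K/\Lambda)$. Therefore
\[
\limsup\frac{p}{\Lambda\ln(K/\Lambda)}\le\frac{z}{i(z)} .
\]
The expansion $H(x)=x\ln(1/x)+x+O(x^2)$ gives both Eq.\ (\ref{ent}) and $i(z)/z\to{\cal E}$ as $z\to0$. Strict convexity of $x\ln x$ gives ${\cal E}>0$. Letting $z\to0$ proves the bound.

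\medskip
\noindent\emph{Proof of Theorem \ref{exact}: attainability.}
Fix $\zeta\in(0,1)$, and let $p=\lfloor(1-\zeta)\ln(K/\Lambda)/I_\Lambda\rfloor$. The function $\Lambda I_\Lambda$ is continuous and positive on $[V_1,\infty)$ and has a positive limit. So $p/\Lambda$ is of order $\ln(K/\Lambda)$, and tends to infinity.

Let $C^\mu=\Lambda\,{\rm diag}(b_1^\mu,\dots,b_K^\mu)$, where the $b_j^\mu$ are independent Bernoulli variables with mean $\bar V/\Lambda$, independent of the memberships. For $\xi=0,1$, let $p_\xi$ be the number of memories with $\xi^\mu=\xi$, and let $k_\xi=\lfloor p_\xi V_\xi/\Lambda\rfloor$. Call input $j$ \emph{matched} if
\[
\sum_{\mu:\,\xi^\mu=\xi}b_j^\mu=k_\xi\qquad\text{for both }\xi=0\text{ and }\xi=1 .
\]

We use a standard estimate \cite[Lemma 17.5.1]{CT}. A ${\rm Binomial}(l,x)$ variable equals $k$ with probability at least $e^{-lD(k/l\|x)}/\sqrt{8(k+1)}$, where $D$ is the binary relative entropy. Now $p_1/p\to a$ in probability, $\Lambda k_\xi/p_\xi\to V_\xi$, and $k_\xi=O(\ln(K/\Lambda))$. In addition, the functions $V\mapsto\Lambda D(V/\Lambda\|\bar V/\Lambda)$ are equicontinuous on $[0,V_1]$, and
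\[
I_\Lambda=aD(V_1/\Lambda\|\bar V/\Lambda)+(1-a)D(V_0/\Lambda\|\bar V/\Lambda).
\]
So, given typical memberships, the inputs are matched independently, each with probability at least
\[
e^{-(1+o(1))pI_\Lambda}=(\Lambda/K)^{1-\zeta+o(1)} .
\]
The number $s$ of matched inputs therefore satisfies $s/\Lambda\to\infty$ in probability.

Give each matched input the weight $s^{-1/2}$, and the others weight zero. Conditional on the memberships and on which inputs are matched, their vectors $(b_j^\mu)_\mu$ are independent and uniform subject to the two constraints. If $\xi^\mu=\xi$, then $V^\mu$ is $\Lambda/s$ times a ${\rm Binomial}(s,k_\xi/p_\xi)$ variable. Its mean is $V_\xi+o(1)$ and its variance is at most $\Lambda V_1/s\to0$. Thus $V^\mu-V_{\xi^\mu}\to0$ in probability. \qed

\renewcommand{\theequation}{III-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix III: Nonlocal learning rules}

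Here we prove Theorem \ref{global}. Let
\[
\Gamma_{ii'}=\frac1p\sum_\mu(\xi_i^\mu-a)(\xi_{i'}^\mu-a),\qquad \gamma=(6\ln N/p)^{1/2}.
\]
Clearly $\Gamma_{ii}\le1$. For $i\ne i'$, Hoeffding's inequality gives $\Pr(\Gamma_{ii'}>\gamma)\le e^{-p\gamma^2/2}=N^{-3}$. With probability at least $1-1/N$, then, every off-diagonal entry is at most $\gamma$. This event involves only the patterns.

On this event, apply the Cauchy--Schwarz inequality to the sum over $\mu$, separately for each presynaptic neuron $j$. Because $J_{ij}^2\ge0$,
\begin{align*}
\Big|\frac1p\sum_\mu v_j^\mu\sum_iJ_{ij}^2(\xi_i^\mu-a)\Big|
&\le\Lambda\Big(\sum_{i,i'}J_{ij}^2J_{i'j}^2\Gamma_{ii'}\Big)^{1/2}\\
&\le\Lambda\Big(\sum_iJ_{ij}^4\Big)^{1/2}+\Lambda\gamma^{1/2}\sum_iJ_{ij}^2 .
\end{align*}
Now average over $j$. The first term contributes at most $\Lambda(N^{-1}\sum_{ij}J_{ij}^4)^{1/2}\le\Lambda\kappa^{1/2}$. By Eq.\ (\ref{norm}), the second contributes at most $\Lambda\gamma^{1/2}$. This is Eq.\ (\ref{glob}). \qed

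\renewcommand{\theequation}{IV-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix IV: Retrieval states}

Here we prove Theorem \ref{net}. The symbol $C$, without indices, denotes constants that depend only on $a,F,\theta,A$.

\medskip
\noindent\emph{Choice of parameters.}
Let $\omega=(1/2-a)/2$. Choose $\beta\ge1$ so that $F(\beta\omega)\ge f_1-\eta$ and $F(-\beta\omega)\le f_0+\eta$. Let $L$ be the largest power of two with $16L\le\Lambda$, let $m$ be the largest integer with $4L\,4^m\le K$, and let $G=\lfloor\eta L/\beta^2\rfloor$. Take $\Lambda_0$ large enough that $G\ge1$.

Then $m\ge\max(1,\log_4(K/\Lambda))$ and $G\ge\eta\Lambda/(64\beta^2)$, which gives the stated lower bound on $p=Gm$. Since $K'\le2^{-m}K$, we also have
\begin{equation}
\beta^2p/K\le\eta,\qquad \beta^2pK'/K\le\eta L .
\label{loads}
\end{equation}
By Eqs.\ (\ref{had}) and (\ref{Jpr}), the weights onto a principal cell satisfy
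\begin{equation}
\sum_jJ_j^2=\frac{8A^2G}{L\Delta^2}\le C\eta,
\label{Jsmall}
\end{equation}
so Eq.\ (\ref{norm}) holds for small $\eta$.

\medskip
\noindent\emph{Mean field equations.}
Fix $t$. As $N\to\infty$, the neurons within $t$ synapses upstream of a given cell form a tree with probability tending to one, and their labels become independent. Conditional on the history $x$ of the sources, the inputs to a cell are therefore independent.

Let $P_t(\xi)$ be the probability, given $x$, that a principal cell with memberships $\xi$ spikes at time $t$. It is averaged over the signs $e_g$ and over everything upstream. We claim that $P_t$ does not depend on $x$. We also claim that the corresponding probability for a relay cell of class $(S,k,q)$ depends on $x$ only through $qx_S(t-1)=\pm1$; we denote it $R_t^\pm(S,k)$.

Both claims follow by induction, starting from the cue. If $P_t$ does not depend on $x$, neither does the law of $u(t)$, and Eq.\ (\ref{hrel}) gives the claim for $R_{t+1}$. For the next step, relabel the relay classes by $q'=qx_S(t)$. In Eq.\ (\ref{Jpr}) this replaces $q$ by $q'$ and $e_g$ by
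\[
\tilde e_g=e_g\,x_{S_g}(t).
\]
Given $\xi$ and $x$, the $\tilde e_g$ are again independent uniform signs. So the law of the drive at time $t+1$ does not depend on $x$, and neither does $P_{t+2}$.

Suppose memory $\mu=(g_0,r_0)$ is cued. The ideal values of these probabilities are
\begin{align*}
P_*(\xi)&=\nu_0+(\nu_1-\nu_0)\,\xi^\mu,\\
R_*^+(S,k)&=f_0+\Delta\,{\bf 1}\{r_0\in S\}\,\tfrac12(1+\chi_{kg_0}),\qquad R_*^-(S,k)=f_0 .
\end{align*}
The overlaps of $P_*$ are $\delta_{\lambda\mu}$. We measure the errors by
\[
\epsilon_P(t)=\sum_\lambda(M_\lambda(t)-\delta_{\lambda\mu})^2,\qquad
\epsilon_R(t)=\E_{S,k}\max_\pm|R_t^\pm(S,k)-R_*^\pm(S,k)| .
\]
Here $k$ is uniform, and $S$ contains each $r$ independently with probability $a$. This is also the law of each $S_g$.

\medskip
\noindent\emph{From principal cells to relay cells.}
The excitatory or inhibitory label of a cell is independent of its memberships and its activity. So Eq.\ (\ref{Jrp}) gives
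\begin{equation}
\E\,u(t)=\sum_{g,r}\chi_{kg}({\bf 1}\{r\in S\}-a)M_{(g,r)}(t),\qquad {\rm Var}\,u(t)\le2K\,\E w_j^2\le Cp/K .
\label{u}
\end{equation}
The ideal value of $u$ is $u_*=\chi_{kg_0}({\bf 1}\{r_0\in S\}-a)$. The functions $\chi_{kg}({\bf 1}\{r\in S\}-a)$ are orthogonal under $\E_{S,k}$, each with mean square $a(1-a)$. Using Eq.\ (\ref{loads}),
\[
\E_{S,k}\,\E(u(t)-u_*)^2\le a(1-a)\,\epsilon_P(t)+C\eta .
\]

We have $u_*=1-a$ if $r_0\in S$ and $\chi_{kg_0}=1$, and $u_*\le a$ otherwise. Suppose $|u-u_*|\le\omega$. Then by Eq.\ (\ref{hrel}), the drive is at least $\beta\omega$ when the ideal firing probability is $f_1$, and at most $-\beta\omega$ when it is $f_0$. Consequently $|R_{t+1}^\pm-R_*^\pm|\le\eta+\Pr(|u(t)-u_*|>\omega)$, and Chebyshev's inequality gives
\begin{equation}
\epsilon_R(t+1)\le C(\epsilon_P(t)+\eta).
\label{PtoR}
\end{equation}

\medskip
\noindent\emph{From relay cells to principal cells.}
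Given $\xi$, $e$ and $x$, the mean drive to a principal cell at time $t+1$ is
\[
\theta+\frac{2A}{L\Delta}\sum_g\tilde e_g\sum_k\chi_{kg}\big[R_{t+1}^+(S_g,k)-R_{t+1}^-(S_g,k)\big].
\]
With $R_*$ in place of $R_{t+1}$, Eq.\ (\ref{had}) reduces this to $h_*=\theta+A\xi^\mu\tilde e_{g_0}$. We can therefore write
\begin{equation}
h(t+1)=h_*+\sum_g\tilde e_g\,b_g(S_g)+Z,
\label{dec}
\end{equation}
where
\[
b_g(S)=\frac{2A}{L\Delta}\sum_k\chi_{kg}\big[(R_{t+1}^+-R_*^+)-(R_{t+1}^--R_*^-)\big](S,k).
\]
The remainder $Z$ has conditional mean zero. By Eq.\ (\ref{Jsmall}) and the independence of the inputs, its conditional variance is at most $C\eta$.

The triangle inequality gives $\E_S|b_{g_0}(S)|\le C\epsilon_R(t+1)$. Bessel's inequality for the columns of $\chi$, together with $|R-R_*|\le1$, gives $\sum_g\E_S\,b_g(S)^2\le C\epsilon_R(t+1)$. Since the signs $\tilde e_g$ are independent,
\begin{equation}
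\E(h(t+1)-h_*)^2\le C(\epsilon_R(t+1)+\eta).
\label{herr}
\end{equation}

Next, expand $F(h)$ around $h_*$ and average at fixed $\xi$. The zeroth order term is $P_*(\xi)$. In the first order term only $g=g_0$ survives, because $h_*$ involves no other sign. So that term is at most $C|b_{g_0}(S_{g_0})|$ in absolute value. The remainder is at most $C\,\E[(h-h_*)^2\mid\xi]$. Averaging over $\xi$,
\begin{equation}
\E|P_{t+2}(\xi)-P_*(\xi)|\le C(\epsilon_R(t+1)+\eta).
\label{RtoP}
\end{equation}

\medskip
\noindent\emph{Closing the loop.}
What makes the state stable is that a bounded function with small mean absolute value has even smaller overlaps. This is a weak form of the level-one inequality \cite{OD}.

Let $\psi_\lambda=(\xi^\lambda-a)/\sqrt{a(1-a)}$ and $\varphi=P_{t+2}-P_*$. For any unit vector $v$, we have $\E(\sum_\lambda v_\lambda\psi_\lambda)^4\le3+\E\psi_1^4$. Since $|\varphi|\le1$, H\"older's inequality gives
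\[
\sum_\lambda\big(\E[\psi_\lambda\varphi]\big)^2=\sup_{|v|=1}\Big(\E\Big[\varphi\sum_\lambda v_\lambda\psi_\lambda\Big]\Big)^2\le C\big(\E|\varphi|^{4/3}\big)^{3/2}\le C(\E|\varphi|)^{3/2}.
\]
The left hand side is a constant multiple of $\epsilon_P(t+2)$. Combining this with Eqs.\ (\ref{PtoR}) and (\ref{RtoP}),
\begin{equation}
\epsilon_P(t+2)\le C_1(\epsilon_P(t)+\eta)^{3/2},
\end{equation}
where $C_1$ depends only on $a,F,\theta,A$.

Choose $\epsilon_0$ so that $C_1(2\epsilon_0)^{1/2}\le1/2$, and let $\eta\le\epsilon_0$. If $\epsilon_P(t)\le\epsilon_0$, then
\[
\epsilon_P(t+2)\le\tfrac12(\epsilon_P(t)+\eta)\le\epsilon_0 .
\]
The cue provides the starting condition at $t=0$ and $t=1$. After a number of steps that depends only on $\eta$ and $\epsilon_0$, we have $\epsilon_P(t)\le2\eta$ forever. Equations (\ref{PtoR}) and (\ref{herr}) now give (i).

For (ii), use the ideal values $P_*=\nu_0$, $R_*^\pm=f_0$, $u_*=0$ and $h_*=\theta$, with all ideal overlaps equal to zero. Every step above still applies, and the first order term in the expansion of $F$ vanishes.

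\medskip
\noindent\emph{The largest eigenvalue.}
It remains to prove (iii). Write the spike of the $j^{\rm th}$ relay input at time $t$ as
\[
s_j=R_j+D_j+Z_j .
\]
Here $R_j$ is its mean given $x$ and its class, $R_j+D_j$ is its mean given $x$ and the entire quenched network, and $Z_j$ is the residual.

On a tree, the $Z_j$ are uncorrelated with each other and with the other two terms, and each has variance at most $1/4$. The covariance matrix across trials therefore obeys
\[
{\rm Cov}(s)\preceq2\,{\rm Cov}(R)+2\,{\rm Cov}(D)+\tfrac14{\bf I}.
\]

Each $R_j$ depends on only one source, and the sources are independent. So ${\rm Cov}(R)$ is block diagonal, with blocks of size $4L$ and diagonal entries at most $1/4$. Its eigenvalues are at most $L$.

Given $x$, the variable $D_j$ is a centered conditional expectation of $F$ applied to the drive of relay cell $j$. Since $F$ is Lipschitz, Eqs.\ (\ref{hrel}) and (\ref{u}) give $\E D_j^2\le C\beta^2p/K$. Summing over the $K'$ inputs and using Eq.\ (\ref{loads}),
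\[
\E\tr{\rm Cov}(D)\le C\eta L .
\]
By Markov's inequality, this trace is at most $L$ except with probability $C\eta$. Outside that event, the largest eigenvalue of ${\rm Cov}(s)$ is at most $4L+1/4\le\Lambda$. \qed

\end{document}
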